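# The Price of Unsupervised Partitions in Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioned kernel methods such as ParK choose their cells without looking at the labels. The authors of ParK suggested that adaptation to unknown local smoothness requires a supervised partition. We determine exactly when this is true. Consider bounded functions on $[0,1]^d$ with $s$ derivatives in $L^p$, $p\le2$. If $s\ge d(2/p-1)$, ParK's own greedy partition attains the minimax rate once the regularization is tuned in each cell. Below this threshold every unsupervised partition loses a power of the sample size, whatever the cells, kernels and tuning. More generally, we find the optimal risk, up to constants, when the partition may depend on the labels through $B$ bits. Below the threshold, the minimax rate requires $B\asymp n^{d/(2s+d)}$.

## 1 Introduction

Partitioning makes kernel ridge regression (KRR) cheaper by replacing one large problem with many small ones. It may also make it more accurate, since different cells can be regularized differently. This paper measures how large the second benefit can be.

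Three lines of work are relevant. The first shows that partitioned kernel estimators match global ones [1–5], and that the same holds for Gaussian processes [6]. Gains from local smoothness appear in [2–4], for smoothness patterns tied to the cells, and are observed numerically in [6]. The second concerns targets with singularities at unknown places. Here linear estimators, including KRR with fixed parameters, are polynomially suboptimal [7]. Selecting a bandwidth at every point repairs this [8], and blockwise selection is an established practical device [9]. The third obtains spatial adaptation by building the partition from the labels [10–12].

Carratino, Vigogna, Calandriello and Rosasco [1, Section 4.2] observe that the known gains for partitioned KRR rest on oracle assumptions. They suggest that a partition adapted to unknown local smoothness has to be learned from the labels, and leave the matter open.

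We settle it on the Sobolev and Besov scales. Above an explicit smoothness threshold, the greedy partition of [1] is already minimax optimal, so labels cannot improve its rate. Below the threshold we prove a lower bound that holds for all partitions and all kernels, even under oracle tuning. Matching constructions give the exact trade-off between the risk and the amount of label information in the partition.

Section 2 fixes the model, Section 3 describes the estimators, and Section 4 states the results. Section 5 gives examples and Section 6 lists limitations. All proofs are in Appendix A.

## 2 Background

Let $x_1,\dots,x_n$ be independent and uniform on $\Omega=[0,1]^d$. We observe $y_i=f_*(x_i)+\varepsilon_i$, with independent standard Gaussian noise. As in [1], the error is measured at the inputs:
$$\mathcal R(\hat f)=\frac1n\sum_{i=1}^n|\hat f(x_i)-f_*(x_i)|^2 .$$
We identify a function with its vector of values, write $\|\cdot\|$ for the Euclidean norm, and use a subscript $V$ for restriction to $V\subseteq[n]$.

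Given a kernel $K$ with reproducing kernel Hilbert space $\mathcal H$, local KRR on $V$ minimizes
$$\frac1n\sum_{i\in V}|y_i-g(x_i)|^2+\lambda\|g\|_{\mathcal H}^2 .$$
Its fitted values are $S_{V,\lambda}y_V$, where $S_{V,\lambda}=K_V(K_V+n\lambda)^{-1}$. The trace of $S_{V,\lambda}$ is the local effective dimension. Using one $\lambda$ in all cells gives the scaling analyzed in [1].

An *ordered filter* in an orthonormal basis $(u_j)$ of $\mathbb R^V$ is a matrix
$$S=\sum_jt_ju_ju_j^\top,\qquad 1\ge t_1\ge t_2\ge\dots\ge0$$
(see [13]). For any kernel, the whole KRR path consists of ordered filters in one basis. The same is true of Nyström KRR with fixed centers and of spectral cut-off.

## 3 Algorithm

### 3.1 Partitions with limited supervision

A *scheme* is a partition of $[n]$ into nonempty cells, together with at most $J$ orthonormal bases for each cell. The bases may come from $J$ different kernels or bandwidths. The cells may have any number, size and shape.

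A *$B$-bit partitioned estimator* first lists at most $2^B$ schemes, using only the inputs and independent randomness. It then uses the labels, in any way, to select one scheme and one ordered filter in each of its cells. Its output on $V$ is that filter applied to $y_V$.

The case $B=0$ is an unsupervised partition with supervised local tuning. Positive $B$ pays for tuning the number of cells, for restarts, or for label-driven centroids. For instance, choosing $q$ centroids from the training set costs at most $q\log_2n$ bits.

### 3.2 Greedy and periodic partitions

Our upper bounds use $J=1$ and a fixed Matérn kernel, for which $\mathcal H=H^m(\Omega)$ with equivalent norms. Let $Q$ be a power of $2^d$. Each cell $V$ carries a nominal width $H_V$.

**Greedy partition.** This is the partition of [1]. One selects $Q$ centroids from the inputs, each maximizing the Schur complement given the previous ones, and forms their Voronoi cells in feature space. The kernel is radial and decreasing, so these are also Euclidean Voronoi cells. We set $H_V=Q^{-1/d}$.

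**Periodic partitions.** Let $M\le Q$ be a power of $2^d$. Divide $\Omega$ into $Q/M$ congruent cubic tiles, and each tile into $M$ congruent cubes. Refine one tile by at most $C_0M$ dyadic splits, and copy the resulting pattern to all tiles. The constant $C_0$ is fixed in Proposition 2, and $H_V$ is the side of the cube $V$.

### 3.3 Tuning the local estimators

Let $\mathfrak P$ be a finite list of partitions. For $j=0,1,\dots$, put $\lambda_{V,j}=(2^{-j}H_V)^{2m}$ and
$$\operatorname{crit}(V,j)=y_V^\top(\mathrm{Id}-S_{V,\lambda_{V,j}})y_V+4\operatorname{Tr}S_{V,\lambda_{V,j}}+16(j+1).$$
The first term is $n$ times the optimal value of the local KRR problem. The estimator $\bar f$ selects the partition and the indices $(j_V)$ that minimize $\sum_V\operatorname{crit}(V,j_V)$, and returns the corresponding local fits. With a single partition, each cell is tuned on its own labels only.

## 4 Theory

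### 4.1 Definitions and assumptions

Fix $0<p\le2$ and $s>0$ such that
$$s\ge\Delta:=d\Big(\frac1p-\frac12\Big).$$
Cubes are closed and parallel to the axes, and $|I|$ denotes volume. Constants $c,C$ depend only on $d,s,p$ and the Matérn kernel. We take an integer $m>2s+d/2+2$.

**Smoothness class.** Following Birman and Solomyak [14], let $\mathcal F$ be the set of measurable $f:\Omega\to[-1,1]$ for which there is a measure $\mu$ with $\mu(\Omega)\le1$ such that
$$e(I):=\inf_{\deg P\le s}\|f-P\|_{L^2(I)}\le|I|^{(s-\Delta)/d}\,\mu(I)^{1/p}\quad\text{for all cubes }I\subseteq\Omega.\tag{1}$$
The measure $\mu$ records where $f$ is rough, and it is unknown to the estimator.

Up to the radius, $\mathcal F$ contains the functions bounded by one in the following seminorm balls:

- $W^s_p$, for integer $s$ and $p\ge1$, by the Sobolev–Poincaré inequality;
- $BV$, for $s=p=1$ and $d\le2$, for the same reason;
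- $B^s_{p,p}$, for $s>\Delta$, by the local Besov embedding [15].

The hard functions used below belong to these balls too, so our rates hold for each of them.

**Exponents.** Put
$$a=\frac{sp}d,\qquad\tau=\frac2p,\qquad\beta=\frac{2(s-\Delta)}d,\qquad\zeta=\tau-1-\beta=\frac{2(2\Delta-s)}d,\qquad\omega=\frac{\zeta_+}{1+2\beta},$$
and
$$k_*=n^{d/(2s+d)},\qquad B_0=n^{2(1-a)_+/(2+a)} .$$
Thus $k_*/n$ is the usual rate $n^{-2s/(2s+d)}$, and $\omega=0$ exactly when $s\ge2\Delta$.

**Enclosing cubes.** A deterministic family $\mathcal I$ of cubes in $\Omega$ is *$Q$-regular* if it has at most $CQ$ members, each of volume at most $C/Q$, and covers each point at most $C$ times. It *encloses* a partition if every cell $V$ can be assigned to a cube of $\mathcal I$ that contains it and has side $2^{j_0}H_V$, with at most $C$ cells per cube. Here $j_0\ge0$ is a constant integer. Finally, let
$$\mathcal E(I,v)=\min\{\mu(I)v^a,\ \mu(I)^\tau v^\beta\}.$$

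### 4.2 Main results

The first proposition says that local tuning lets a cube $I$ spend about $1+Q\mu(I)$ degrees of freedom, without knowledge of $\mu$.

**Proposition 1.** *Let $f_*\in\mathcal F$ and let $\mathcal I$ be $Q$-regular. Let $G$ be an event, determined by the inputs, on which $\mathcal I$ encloses some member of $\mathfrak P$. Then*
$$\mathbb E[\mathcal R(\bar f)1_G]\le C\Big(\sum_{I\in\mathcal I}\mathcal E\Big(I,\frac{|I|}{1+Q\mu(I)}\Big)+Q^{-2s/d}+\frac{Q+\log\#\mathfrak P}n\Big).$$

The next one supplies the partitions.

**Proposition 2.**

*(a) Let $C\le Q\le n$. There is a $Q$-regular family that encloses the greedy partition with probability at least $1-CQe^{-cn/Q}$.*

*(b) Let $\Delta<s<2\Delta$. For suitable constants $C_0,C_1$ there are at most $2^{C_1M}$ periodic partitions, each with at most $C_1Q$ cells. For every $\mu$, one of them has all its cells satisfying*
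$$(M\mu(I))^\zeta\,(Q|I|)^\beta\le1.\tag{2}$$

For the lower bound we hide $M$ bumps among $N$ positions, where $M\le N$ are powers of $2^d$. Informally, a partition with $Q$ cells pays $Q$ for its cells and $MN/Q$ for resolving those that contain a bump. The best balance is $\sqrt{MN}$. We prove that no choice of cells or kernels does better.

Fix a nonzero smooth $\psi$ with values in $[0,1]$ and support in $(0,1)^d$, and put $\gamma=\frac12\int\psi^2$. Divide $\Omega$ into $N$ congruent cubes, and let $\psi_I$ be $\psi$ rescaled to the cube $I$. Group these cubes into $M$ equal groups. Independently in each group, draw a uniform cube $I_l$ and a uniform sign $\xi_l$. Set
$$f_*=\tfrac12+g,\qquad g=t\sum_{l=1}^M\xi_l\psi_{I_l}.\tag{3}$$
Call the inputs *balanced* if $\gamma n/N\le\|\psi_I\|^2\le2n/N$ for all $N$ cubes.

**Proposition 3.** *Fix balanced inputs, a scheme, and a constant $0<\kappa\le\gamma/512$. Suppose that*
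$$t^2=\frac\kappa{2J}\cdot\frac NM\cdot\frac{\sqrt{MN}}n\le\frac1{16}.$$
*Let $\mathcal L$ be the infimum of $\|\hat f-f_*\|^2$ over all choices of ordered filters in the scheme, made with knowledge of $f_*$ and of the noise. Then, for some $c>0$ depending on $\kappa$ and $\gamma$,*
$$\mathbb P\big(\mathcal L\le c\sqrt{MN}/J^2\big)\le3e^{-cM/J^2}.$$

The failure probability is exponentially small in $M$, so the bound survives a selection among exponentially many schemes. Together the three propositions give the main result.

**Theorem 4.** *Let $s>\Delta$, $B\ge0$, $J\ge1$ and $n\ge C$. Put*
$$r_n(B)=n^{-2s/(2s+d)}\max\Big\{1,\frac{k_*}{B+B_0}\Big\}^{\omega}.$$

*(i) Every $B$-bit partitioned estimator with at most $J$ bases per cell satisfies*
$$\sup_{f_*\in\mathcal F}\mathbb E\,\mathcal R(\hat f)\ge c\,J^{-2-2\omega}\,r_n(B).$$

*(ii) For a suitable list of at most $2^B$ partitions, the estimator of Section 3.3 satisfies*
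$$\sup_{f_*\in\mathcal F}\mathbb E\,\mathcal R(\bar f)\le C\,r_n(B).$$
*If $s\ge2\Delta$ or $B\le B_0$, the list consists of the greedy partition alone.*

*At the endpoint $s=\Delta$, part (i) holds for all $B$ and part (ii) holds for $B\le B_0$.*

In particular, the optimal risk of an unsupervised partition is
$$r_n(0)\asymp\begin{cases}n^{-2s/(2s+d)}&\text{if }s\ge2\Delta,\\ n^{-4(s-\Delta)/(4(s-\Delta)+d)}&\text{if }s<2\Delta\text{ and }sp\ge d,\\ n^{-2sp/(sp+2d)}&\text{if }s<2\Delta\text{ and }sp<d.\end{cases}$$
For $sp>d$, linear estimators behave as if the smoothness were $s-\Delta$ (see [7] for $d=1$). An unsupervised partition raises this to exactly $\min\{s,2(s-\Delta)\}$.

When $\Delta<s<2\Delta$, the minimax rate is attainable if and only if $B\gtrsim k_*$. This is the order of the metric entropy of a Sobolev ball at the minimax accuracy [14]. The partition must therefore carry as many bits as an optimal estimate of $f_*$ itself. If moreover $sp<d$, the first $B_0$ bits, a power of $n$, do not improve the rate at all.

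The results in [1–6] concern Hölder or Hilbert smoothness, or smoothness patterns tied to the cells. To our knowledge, the threshold $s=2\Delta$, the lower bound over all partitions, and the dependence on $B$ are new.

Several ingredients are classical. The penalty follows [16], the splitting rule follows [14], and our proof of Proposition 2(a) adapts [17]. Copying one pattern to all tiles is a form of hashing, in the spirit of [18]. The dimension count in Proposition 3 is the usual one for linear methods, surveyed in [19].

## 5 Examples

The table specializes Theorem 4 to functions bounded by one.

| Class | Best unsupervised partition | Minimax rate | Bits needed for the minimax rate |
|---|---|---|---|
| $BV[0,1]$ | $n^{-2/3}$ | $n^{-2/3}$ | $0$ |
| $W^s_p$, $1\le p\le2$, $s\ge d/p$ | $n^{-2s/(2s+d)}$ | $n^{-2s/(2s+d)}$ | $0$ |
| $B^{5/2}_{1/2,1/2}[0,1]$ | $n^{-4/5}$ | $n^{-5/6}$ | $\asymp n^{1/6}$ |
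| $W^1_{6/5}([0,1]^2)$ | $n^{-6/13}$ | $n^{-1/2}$ | $\asymp n^{1/2}$ |

In the first row the linear minimax rate is $n^{-1/2}$ [7], so locally tuned ParK improves on linear methods by a power of $n$. For $W^1_p$ on the square, supervision is needed exactly when $p<4/3$. For $BV$ on the square, the best unsupervised partition has risk of order $n^{-2/5}$.

## 6 Conclusions and limitations

The suggestion in [1] that spatial adaptation needs a supervised partition holds exactly below the threshold $s=d(2/p-1)$. At or above it, ParK's partition is optimal and only the tuning needs to change.

We have used the in-sample risk, uniform inputs and Gaussian noise. The upper bounds assume exact local solves, and $Q$ is chosen using $s$ and $p$. The lower bound does not cover pointwise tuning, subtraction of a pilot fit, or conjugate gradient stopped far from convergence, since these are not cellwise ordered filters. At $s=\Delta$ with $B\gg B_0$ we prove only the lower bound.

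## References

[1] L. Carratino, S. Vigogna, D. Calandriello, L. Rosasco. ParK: Sound and efficient kernel ridge regression by feature space partitions. arXiv:2106.12231.

[2] M. Meister, I. Steinwart. Optimal learning rates for localized SVMs. *JMLR* 17, 2016.

[3] R. Tandon, S. Si, P. Ravikumar, I. Dhillon. Kernel ridge regression via partitioning. arXiv:1608.01976.

[4] N. Mücke. Reducing training time by efficient localized kernel regression. *AISTATS*, 2019.

[5] T. Hamm, I. Steinwart. Intrinsic dimension adaptive partitioning for kernel methods. arXiv:2107.07750.

[6] B. Szabó, A. Hadji, A. van der Vaart. Adaptation using spatially distributed Gaussian processes. arXiv:2312.14130.

[7] D. Donoho, I. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Statist.* 26, 1998.

[8] O. Lepski, E. Mammen, V. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness. *Ann. Statist.* 25, 1997.

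[9] J. Fan, I. Gijbels. Data-driven bandwidth selection in local polynomial fitting. *J. R. Stat. Soc. B* 57, 1995.

[10] P. Binev, A. Cohen, W. Dahmen, R. DeVore. Universal algorithms for learning theory, part II. *Constr. Approx.* 26, 2007.

[11] W. Liao, M. Maggioni, S. Vigogna. Multiscale regression on unknown manifolds. arXiv:2101.05119.

[12] Z. Xu, S. Ghosh, Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340.

[13] A. Kneip. Ordered linear smoothers. *Ann. Statist.* 22, 1994.

[14] M. Birman, M. Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73, 1967.

[15] R. DeVore, V. Popov. Interpolation of Besov spaces. *Trans. AMS* 305, 1988.

[16] A. Barron, L. Birgé, P. Massart. Risk bounds for model selection via penalization. *Probab. Theory Relat. Fields* 113, 1999.

[17] T. Wenzel, G. Santin, B. Haasdonk. A novel class of stabilized greedy kernel approximation algorithms. *J. Approx. Theory* 262, 2021.

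[18] B. Bloom. Space/time trade-offs in hash coding with allowable errors. *Commun. ACM* 13, 1970.

[19] D. Hsu. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346.

[20] D. Hsu, S. Kakade, T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17, 2012.

[21] F. Narcowich, J. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74, 2005.

[22] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Appendix

### A.1 Standard tools

**(T1)** A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le1$ and $\mathbb P(F\le\mathbb EF-u)\le e^{-u^2/2}$.

**(T2)** If $0\preceq A\preceq\mathrm{Id}$ and $\xi$ has independent standard Gaussian or Rademacher entries, then
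$$\mathbb Ee^{\xi^\top A\xi/4}\le\det(\mathrm{Id}-A/2)^{-1/2}\le e^{\operatorname{Tr}A/2}.$$
For the Rademacher case, write $e^{\xi^\top A\xi/4}=\mathbb E_Ze^{\langle Z,A^{1/2}\xi\rangle/\sqrt2}$ with $Z$ standard Gaussian and average over $\xi$ first, as in [20].

**(T3)** A function $v\in H^m(I)$ on a cube of side $H\le1$ has an extension whose squared $H^m(\mathbb R^d)$ norm is at most $C(|v|_{H^m(I)}^2+H^{-2m}\|v\|_{L^2(I)}^2)$. If $v$ is orthogonal in $L^2(I)$ to the polynomials of degree below $m$, then $\sup_I|v|\le CH^{m-d/2}|v|_{H^m(I)}$. These are the extension theorem and the Bramble–Hilbert lemma, rescaled.

**(T4)** If $v\in H^m(\Omega)$ vanishes on a nonempty finite set with fill distance $h$ in $\Omega$, then $\|\nabla v\|_\infty\le Ch^{m-1-d/2}\|v\|_{H^m(\Omega)}$. This is [21] for small $h$ and the Sobolev embedding otherwise.

### A.2 Controlling the excess risk

**Lemma 5.** *Fix distinct inputs. For any partition in $\mathfrak P$, any indices $(j_V)$ and any $g_V\in\mathcal H$, all independent of the noise,*
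$$\tfrac12\mathbb E_\varepsilon\|\bar f-f_*\|^2\le\sum_V\Big(\sum_{i\in V}|g_V(x_i)-f_*(x_i)|^2+n\lambda_V\|g_V\|_{\mathcal H}^2+4\operatorname{Tr}S_{V,\lambda_V}+16(j_V+1)\Big)+16\log\#\mathfrak P,$$
*where $\lambda_V=\lambda_{V,j_V}$.*

*Proof.* Let $\alpha$ denote a partition together with its indices, and let $S_\alpha$ be the corresponding block diagonal smoother. It is invertible because the Matérn kernel is strictly positive definite. Put
$$\Gamma_\alpha(z)=z^\top(S_\alpha^{-1}-\mathrm{Id})z,\qquad R_\alpha(z)=\|z-f_*\|^2+\Gamma_\alpha(z),\qquad\pi_\alpha=4\operatorname{Tr}S_\alpha+16\sum_V(j_V+1).$$
The estimator and its selected $\hat\alpha$ jointly minimize $\|y-z\|^2+\Gamma_\alpha(z)+\pi_\alpha$. Hence, for any fixed $(\alpha,z)$,
$$\tfrac12R_{\hat\alpha}(\bar f)\le R_\alpha(z)+\pi_\alpha-2\langle\varepsilon,z-f_*\rangle+\sup_{\alpha'}(Z_{\alpha'}-\pi_{\alpha'}),$$
where $Z_\alpha=\sup_z\{2\langle\varepsilon,z-f_*\rangle-\frac12R_\alpha(z)\}$.

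Put $v=S_\alpha f_*-f_*$. Completing the square gives
$$R_\alpha(z)\ge\|v\|^2+(z-S_\alpha f_*)^\top S_\alpha^{-1}(z-S_\alpha f_*),$$
and therefore $Z_\alpha\le2\langle\varepsilon,v\rangle-\frac12\|v\|^2+2\varepsilon^\top S_\alpha\varepsilon$. By Cauchy–Schwarz and (T2), $\mathbb Ee^{Z_\alpha/16}\le e^{\operatorname{Tr}S_\alpha/4}$. Since $\sum_{j\ge0}e^{-j-1}<1$, Jensen's inequality yields $\mathbb E\sup_\alpha(Z_\alpha-\pi_\alpha)\le16\log\#\mathfrak P$.

Finally, take $z_i=g_V(x_i)$ for $i\in V$, and use $\Gamma_\alpha(z)\le n\sum_V\lambda_V\|g_V\|_{\mathcal H}^2$. ∎

**Lemma 6.** *Let $f\in\mathcal F$, let $I\subseteq\Omega$ be a cube of side $H$, and let $h=2^{-j}H$ and $\lambda=h^{2m}$ for an integer $j\ge0$.*

*(a) There is $g\in\mathcal H$ with $\|f-g\|_{L^2(I)}^2+\lambda\|g\|_{\mathcal H}^2\le C(\mathcal E(I,h^d)+H^{2m-2s})$.*

*(b) If $I$ contains $n_I$ inputs, including those of $V$, then $\operatorname{Tr}S_{V,\lambda}\le C(H/h)^d+Cn_I/(nh^d)$.*

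*Proof.* (a) For any cube $U$, inequality (1) gives $e(U)^2\le|U|^\beta\mu(U)^\tau$. Also $e(U)\le|U|^{1/2}$, because $|f|\le1$. Applying this bound and (1) to the two factors of $e(U)^{2-p}e(U)^p$ gives $e(U)^2\le|U|^a\mu(U)$.

Cover $I$ by the subcubes $U$ of side $h$ with corners on a grid of spacing $h/2$. They have bounded overlap and $\tau\ge1$, so
$$\sum_Ue(U)^2\le C\mathcal E(I,h^d).$$

Let $P_U$ be the best polynomial on $U$. Let $(\chi_U)$ be a smooth partition of unity on $I$, subordinate to this cover, with derivatives of order $r\le m$ bounded by $Ch^{-r}$. Put $g_1=\sum_U\chi_UP_U$. By convexity, $\|f-g_1\|_{L^2(I)}^2\le\sum_Ue(U)^2$.

On $U$ we have $g_1-P_U=\sum_{U'}\chi_{U'}(P_{U'}-P_U)$. Each contributing intersection $U\cap U'$ is a box with sides at least $h/2$, and on it $\|P_{U'}-P_U\|_{L^2}\le e(U)+e(U')$. The inverse inequality for polynomials, together with $\deg P_U<m$, then gives
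$$h^{2m}|g_1|_{H^m(I)}^2\le C\sum_Ue(U)^2 .$$

Extend $g_1-P_I$ from $I$ by (T3), and add $P_I$ to obtain $g$. The extension has squared norm at most
$$Ch^{-2m}\mathcal E(I,h^d)+CH^{-2m}e(I)^2 .$$
Since $2m\ge d\max\{a,\beta\}$, we have $(h/H)^{2m}e(I)^2\le(h/H)^{2m}\mathcal E(I,H^d)\le\mathcal E(I,h^d)$. Lastly, $\|P_I\|_{L^2(I)}\le|I|^{1/2}$ and $\deg P_I\le s$ imply $\|P_I\|_{H^m(\Omega)}\le CH^{-s}$. This proves (a).

(b) Divide $I$ into $(H/h)^d$ congruent cubes. Let $\mathcal H_0\subseteq\mathcal H$ consist of the functions orthogonal, on each of them, to all polynomials of degree below $m$. Its codimension is at most $C(H/h)^d$. By (T3), for $x\in I$ the projection of $K_x$ onto $\mathcal H_0$ has squared norm at most $Ch^{2m-d}$.

With $T=\frac1n\sum_{i\in V}K_{x_i}\otimes K_{x_i}$, we have $\operatorname{Tr}S_{V,\lambda}=\operatorname{Tr}T(T+\lambda)^{-1}$. Bound this operator by the identity on $\mathcal H_0^\perp$ and by $T/\lambda$ on $\mathcal H_0$. ∎

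**Proof of Proposition 1.** For $I\in\mathcal I$, let $j_I\ge0$ be the least integer with $2^{dj_I}\ge1+Q\mu(I)$. Let $h_I$ be $2^{-j_I-j_0}$ times the side of $I$, and let $g_I$ be given by Lemma 6(a). All of these are deterministic, and $h_I^d\le|I|/(1+Q\mu(I))$.

On $G$, apply Lemma 5 to the enclosed partition, using $j_I$ and $g_I$ for every cell assigned to $I$. Enlarge each sum over a cell to a sum over all inputs in its cube, and use Lemma 6(b). The resulting bound is nonnegative and does not depend on the partition, so we may drop $1_G$ and average over the inputs. After division by $n$, the cube $I$ contributes at most
$$C\Big(\mathcal E(I,h_I^d)+|I|^{(2m-2s)/d}+\frac{1+Q\mu(I)}n\Big).$$
Sum over $I$, using $\sum_I\mu(I)\le C$ and $2m\ge4s+d$. ∎

### A.3 Controlling the partition

**Proof of Proposition 2(a).** Put $\nu=m-d/2$. Let $X_q$ be the set of the first $q$ centroids, and let $h_q$ be its fill distance in $\Omega$. The square root of the Schur complement at $x$ is
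$$P_q(x)=\sup\{v(x):\|v\|_{\mathcal H}\le1,\ v|_{X_q}=0\}.$$
Testing with a bump centered at $x$ gives the first inequality below, and (T4) gives the second:
$$c\operatorname{dist}(x,X_q)^\nu\le P_q(x)\le Ch_q^{\nu-1}\operatorname{dist}(x,X_q).$$

By a volume comparison, $h_q\ge c_dQ^{-1/d}$ for all $q\le Q$. With probability at least $1-CQe^{-cn/Q}$, the inputs have fill distance at most $c_dQ^{-1/d}/2$. On this event some input is at distance at least $h_q/2$ from $X_q$. The next centroid $x$ thus has $P_q(x)\ge ch_q^\nu$, and hence $\operatorname{dist}(x,X_q)\ge ch_q\ge ch_Q$.

So $X_Q$ is $ch_Q$-separated, and a packing bound gives $h_Q\le CQ^{-1/d}$. Every cell therefore has diameter at most $CQ^{-1/d}$, and the centroids are $cQ^{-1/d}$-separated.

Take all cubes in $\Omega$ of side $H=2^{j_0}Q^{-1/d}$ with corners in $(H/2)\mathbb Z^d$. For a large constant $j_0$, every cell lies in one of them. Each cube contains a bounded number of centroids, and hence of cells. ∎

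**Proof of Proposition 2(b).** A pattern is a forest with at most $C_1M$ nodes, where $C_1=1+2^dC_0$. It is encoded by one bit per node in depth-first order. This gives both counts.

For a cube $I$ in the first tile, let $\bar\mu(I)$ be the sum of the $\mu$-masses of its copies in all tiles. Start from the $M$ initial cubes, at depth $j=0$, and split a cube of depth $j$ whenever
$$\bar\mu(I)>2^{dj\beta/\zeta}/M .$$
At each depth the values $\bar\mu(I)$ sum to at most $2^d$. Since $\beta,\zeta>0$, the total number of splits is at most
$$2^dM\sum_{j\ge0}2^{-dj\beta/\zeta}=:C_0M .$$
Every copy $I$ of a final cube of depth $j$ has $Q|I|=2^{-dj}$ and $M\mu(I)\le2^{dj\beta/\zeta}$. This is (2). ∎

### A.4 Bounding the risk from below

**Lemma 7.** *Let $V$ be a cell with at most $J$ bases, and let $f\ge1/4$ on $V$. Let $\mathcal L_V$ be the infimum of $\|S(f+\varepsilon)-f\|^2$ over the ordered filters $S$ in these bases. Let $D\ge1$ be an integer, and let $\Pi$ be an orthogonal projection whose range contains the first $D$ vectors of each basis (all of them if $D\ge\#V$). Then*
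$$\mathbb E\mathcal L_V\ge c\qquad\text{and}\qquad\mathbb E\mathcal L_V\ge\frac cJ\min\{D,\|f-\Pi f\|^2\}.$$

*Proof.* Every filter satisfies $0\preceq S\preceq\mathrm{Id}$, so $\langle Sy,y-Sy\rangle\ge0$ for $y=f+\varepsilon$. With $z=Sy-f$, this gives
$$\langle z,\varepsilon-f\rangle\ge-\langle f,\varepsilon\rangle .$$
With probability at least $0.1$, both $\langle f,\varepsilon\rangle\le-\|f\|$ and $\|\varepsilon\|^2\le20\,\#V\le320\|f\|^2$ hold. On this event $\|z\|\ge1/19$ for every $S$, which proves the first bound.

For the second we may assume $D<\#V$. Consider one basis, and let $\theta_j,\varepsilon_j$ be the coordinates of $f,\varepsilon$ in it. The indicators $Z_j=1\{|\varepsilon_j|\ge1,\ \varepsilon_j\theta_j\le0\}$ are independent, with mean at least $0.15$. The loss of a filter is
$$\sum_j\big(t_j\varepsilon_j-(1-t_j)\theta_j\big)^2\ge\sum_jZ_j\big(t_j^2+(1-t_j)^2\theta_j^2\big)\ge\frac14\min\Big\{\sum_{j\le D}Z_j,\ \sum_{j>D}Z_j\theta_j^2\Big\}.$$
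The last step distinguishes the cases $t_D\ge1/2$ and $t_D<1/2$. The two sums are independent. Each reaches $0.075$ times its largest possible value with probability at least $0.075$. Thus the optimal loss $X_b^2$ in the $b$-th basis satisfies
$$\mathbb EX_b^2\ge c\min\{D,\|f-\Pi f\|^2\}.$$

Each $X_b\ge0$ is a 1-Lipschitz function of $\varepsilon$, and
$$\min_b(\mathbb EX_b)^2\le2\min_bX_b^2+2\sum_b(X_b-\mathbb EX_b)^2 .$$
Taking expectations and using (T1), we get $\min_b\mathbb EX_b^2\le2\mathbb E\mathcal L_V+2J+1$. By the first bound, the right side is at most $CJ\,\mathbb E\mathcal L_V$. ∎

**Proof of Proposition 3.** Put
$$\delta=\frac\gamma{512J},\qquad w=\frac{2t^2n}N=\frac\kappa J\sqrt{\frac NM}\le\delta\sqrt{\frac NM}.$$
The vectors $t\psi_I$ have disjoint supports, and their squared norms lie in $[\gamma w/2,w]$. Also $f_*\ge1/4$. We first show that, with probability at least $1-2e^{-cM}$ over $f_*$,
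$$\mathbb E_\varepsilon\mathcal L\ge c\sqrt{MN}/J^2.\tag{4}$$
If the scheme has more than $\delta\sqrt{MN}$ cells, this follows from the first bound of Lemma 7. Assume from now on that it has at most that many.

*Choice of subspaces.* Set
$$D_V=\big\lceil\delta N\,\#V/n+\sqrt{N/M}\,\big\rceil .$$
Let $\Pi_V$ project onto the span of the constant vector and the first $D_V$ vectors of each basis of $V$. The operator $\Pi=\bigoplus_V\Pi_V$ does not depend on $f_*$, and
$$\operatorname{rank}\Pi\le J\big(\delta N+\delta\sqrt{MN}(\sqrt{N/M}+2)\big)\le4J\delta N .$$
Since $\|(\mathrm{Id}-\Pi_V)(f_*)_V\|^2=\|g_V\|^2-\|\Pi_Vg_V\|^2$, Lemma 7 gives
$$\mathbb E_\varepsilon\mathcal L\ge\frac cJ\big(\Phi-\|\Pi g\|^2\big),\qquad\Phi=\sum_V\min\{D_V,\|g_V\|^2\}.\tag{5}$$

*The term $\Phi$ is large.* The variable $X=\|g_V\|^2$ is a sum of $M$ independent terms in $[0,w]$, and $w\le D_V$. Each cube is drawn with probability $M/N$, so
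$$\mathbb EX\le t^2\,\#V\,\frac MN=\frac{wM\,\#V}{2n}\le D_V .$$
Hence $\mathbb EX^2\le2D_V\,\mathbb EX$. The inequality $\min\{D,X\}\ge X-X^2/(4D)$ now gives
$$\mathbb E\Phi\ge\tfrac12\mathbb E\|g\|^2\ge\gamma Mw/4 .$$
Moving one bump changes $\Phi$ by at most $w$. By the bounded differences inequality,
$$\mathbb P(\Phi\le\gamma Mw/8)\le e^{-\gamma^2M/32}.$$

*The term $\|\Pi g\|^2$ is small.* Write $\|\Pi g\|^2=w\,\xi^\top A\xi$, where $A$ is the Gram matrix of the vectors $t\Pi\psi_{I_l}/\sqrt w$. Then $0\preceq A\preceq\mathrm{Id}$, and the diagonal entries of $A$ are independent. By Bessel's inequality,
$$\mathbb E\operatorname{Tr}A=\frac MN\sum_I\frac{\|t\Pi\psi_I\|^2}w\le\frac MN\operatorname{rank}\Pi\le\frac{\gamma M}{128}.$$
Applying (T2) to the signs, and then $e^{u/2}\le1+u$ for $u\in[0,1]$, gives $\mathbb Ee^{\xi^\top A\xi/4}\le e^{\gamma M/128}$. Therefore
$$\mathbb P(\|\Pi g\|^2\ge\gamma Mw/16)\le e^{-\gamma M/128}.$$
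Outside these two events, (5) gives $\mathbb E_\varepsilon\mathcal L\ge cMw/J$, which is (4).

*The noise.* For fixed $f_*$, the function $\sqrt{\mathcal L}$ is an infimum of 1-Lipschitz functions of $\varepsilon$, so it is 1-Lipschitz. Let $\Lambda$ be the right side of (4). If (4) holds and $\Lambda\ge2$, then (T1) gives $\mathbb E_\varepsilon\sqrt{\mathcal L}\ge\sqrt{\Lambda/2}$ and
$$\mathbb P_\varepsilon(\mathcal L\le\Lambda/8)\le e^{-\Lambda/16}.$$
Since $\Lambda\ge cM/J^2$, the proposition follows. If $\Lambda<2$, it is vacuous after decreasing $c$. ∎

**Lemma 8.** *If $t\le1/4$ and $t^2\le cN^{1-\beta}M^{-\tau}$, then every function of the form (3) belongs to $\mathcal F$.*

*Proof.* Put $h=N^{-1/d}$. The assumption reads $t\le ch^s(Mh^d)^{-1/p}$. Let $\mu$ be $(3^dMh^d)^{-1}$ times the sum of the Lebesgue measures on the sets $3I_l\cap\Omega$, where $3I_l$ is the concentric cube of side $3h$. Take a cube $I$ of side $\ell$ that meets $r$ of the cubes $I_l$. If $r=0$, then $e(I)=0$, so let $r\ge1$.

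If $\ell\le h$, then $\mu(I)\ge|I|/(3^dMh^d)$, and Taylor's formula gives $e(I)\le Ct(\ell/h)^s|I|^{1/2}$.

If $\ell>h$, then $\mu(I)\ge r/(3^dM)$ and $e(I)\le t(rh^d)^{1/2}$.

In both cases (1) follows, using $s\ge\Delta$ and $p\le2$ in the second. ∎

The $W^s_p$, $BV$ and $B^s_{p,p}$ seminorms of (3) are likewise at most $Cth^{-s}(Mh^d)^{1/p}$. This justifies the claim about these spaces in Section 4.1.

### A.5 Proof of Theorem 4

Put $k(M)=k_*(k_*/M)^\omega$, so that $r_n(B)=k(\min\{B+B_0,k_*\})/n$. We use the identities
$$\beta+\tau=1+2s/d,\qquad\beta-a=(a-1)(\tau-1).$$
When $\zeta>0$, the first shows that $k=k(M)$ satisfies
$$\frac kn=k^{-2\beta}M^{-\zeta}=\Big(\frac{k^2}M\Big)^{-\beta}M^{1-\tau}.\tag{6}$$
Still for $\zeta>0$, consider $M=B_0$.

- If $a\ge1$, then $B_0=1$, $\beta\ge1$ and $k=n^{1/(1+2\beta)}$.
- If $a<1$, the second identity gives $k=n^{(2-a)/(2+a)}$, and so
$$\frac kn=\Big(\frac{k^2}{B_0}\Big)^{-a}=\frac{B_0^2}{k^2}.\tag{7}$$

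In both cases $B_0\le k_*$, because $\beta\ge0$ implies $\tau(1-a)\le1$. Since $k(M)$ is decreasing, we also obtain
$$k(M)^3\le nM^2\quad\text{for all }M\ge B_0.\tag{8}$$
Finally, $k(B_0)\le n^{1-c}$ for every value of $\zeta$.

**Lower bound.** Whenever $N\le n^{1-c}$, Chernoff's inequality shows that the inputs are balanced with probability at least $1/2$.

First take $M=N\asymp k_*$ and $t^2=cN/n$ in (3). By Lemma 8 these functions lie in $\mathcal F$. On balanced inputs each bump has squared norm of order one. Assouad's lemma [22] then gives the classical bound $ck_*/n$ for every estimator.

Now let $M$ be the least power of $2^d$ that is at least $C_2J^2(B+B_0)$, where $C_2$ is a large constant. If $\omega=0$ or $M>k_*$, the classical bound already proves (i). Otherwise put $k=k(M)\ge M$, and let $N$ be the largest power of $2^d$ not exceeding $k^2/M$. Then $N\ge M$ and $\sqrt{MN}\asymp k$. By (8), $N^3\le n^2M\le n^2k_*$, so $N\le n^{1-c}$.

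Choose $t$ as in Proposition 3. By (8) and (6),
$$t^2\le\kappa\,\frac NM\,\frac kn\le\kappa\min\{1,\ N^{1-\beta}M^{-\tau}\}.$$
For a small constant $\kappa$, Lemma 8 shows that the prior (3) is supported in $\mathcal F$.

Condition on balanced inputs and on the list of schemes. Both are independent of $f_*$ and of the noise. For $C_2$ large,
$$2^B\cdot3e^{-cM/J^2}\le\tfrac12 .$$
By Proposition 3 and a union bound, with probability at least $1/2$ every listed scheme has loss at least $ck/J^2$ under every tuning. The Bayes risk, and hence the maximal risk, is therefore at least
$$\frac{c\,k(M)}{J^2n}\ge cJ^{-2-2\omega}r_n(B).$$

**Upper bound with the greedy partition.** Suppose that $\zeta\le0$, or that $B\le C_1B_0$. At the endpoint $s=\Delta$, read $C_1=1$. Put $k=k(B_0)$, so that $r_n(B)\asymp k/n$, and let $Q$ be the largest power of $2^d$ not exceeding $k$.

By Proposition 2(a), the event $G^c$ has superpolynomially small probability. On it, Lemma 5 with $g_V=0$ and $j_V=0$ bounds the conditional risk by a constant. Also $Q^{-2s/d}\le Ck_*/n\le Ck/n$. By Proposition 1, it remains to show that each cube contributes at most $C\mu k/n$, where $\mu=\mu(I)$. Note that
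$$\frac{|I|}{1+Q\mu}\le\frac C{k(1+k\mu)}.$$

- If $\zeta\le0$, then $k=k_*$ and $0\le\tau-1\le\beta$. Hence
$$\mathcal E\le C\mu^\tau k^{-\beta}(1+k\mu)^{-\beta}\le C\mu k^{1-\tau-\beta}=C\mu k/n .$$
- If $\zeta>0$ and $\mu\le1/B_0$, then by (6),
$$\mathcal E\le C\mu^{1+\zeta}k^{-2\beta}\le C\mu k/n .$$
- If $\zeta>0$ and $\mu>1/B_0$, then necessarily $a<1$. By (7),
$$\mathcal E\le C\mu(k^2\mu)^{-a}\le C\mu k/n .$$

**Upper bound with periodic partitions.** Suppose that $\beta,\zeta>0$ and $B>C_1B_0$. Let $M$ be the largest power of $2^d$ not exceeding $\min\{B/C_1,k_*\}$. Put $k=k(M)$, and let $Q\ge M$ be the largest power of $2^d$ not exceeding $k$. Then $r_n(B)\asymp k/n$.

The list has at most $2^{C_1M}\le2^B$ members, and $\log\#\mathfrak P\le CQ$. Apply Proposition 1 with $j_0=0$ to the cubes given by Proposition 2(b), which form a $Q$-regular family. By (2) and (6), each satisfies
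$$\mathcal E\le\mu^{1+\zeta}(Q|I|)^\beta Q^{-2\beta}\le\mu M^{-\zeta}Q^{-2\beta}\le C\mu k/n .$$
Summing over the cubes gives (ii). ∎
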